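\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Computability of weighted majority games:\\ The weights can encode the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a simple game with countably many players is computable and can be represented by nonnegative, summable weights. Must it have computable weights? We show that the halting problem always suffices to compute weights, and that it is sometimes necessary, even for a proper, strong game without dummies. The same game is not a Boolean combination of finitely many games with computable weights. These results follow from a characterization: up to algorithmic equivalence, the problems of finding weights for infinite computable weighted games are exactly the solvable recursive systems of strict linear inequalities with unknowns in $[0,1]$. We also show that a computable, trade robust game need not be weighted, and that weightedness is $\Pi^0_3$-complete on an effective family of such games.

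\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

\citet{km11} sort the simple games on a countable set of players into sixteen types, according to monotonicity, properness, strongness, and nonweakness. They find that every type with an infinite game (one without a finite carrier) has both computable and noncomputable infinite games. Most of their computable examples derive from one construction. It examines the players in pairs and, unless a diagonalization intervenes, lets the first unanimous pair decide. A weighted vote behaves in the same way when partners have equal weights and the weights decrease rapidly from pair to pair.

This resemblance suggests adding weightedness to their axioms. Unlike the other four, this axiom asserts that a numerical description of the game exists, and that description may or may not be computable. In this paper, we ask: \emph{if a weighted game is computable, must it have computable weights?}

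There is a reason to expect so. An algorithm for the game compares every coalition with the quota, and one might hope to measure the large players by balancing them against small ones. The answer is nevertheless negative, and we determine by how much (Theorem~\ref{degrees}). \emph{Every computable weighted game has weights computable from the halting problem, and for some such games every choice of weights computes the halting problem.} Our example is proper and strong and has no dummies. Moreover, no finite number of votes with computable weights reproduces it, however their outcomes are combined.

The main result behind the example is Theorem~\ref{main}. It turns any finitely solvable recursive system of strict linear inequalities, with unknowns in $[0,1]$, into a computable game whose weights are exactly as hard to find as a solution of the system. The difficulty is that a game must decide \emph{all} coalitions, and each decision constrains the weights. We have to impose the given inequalities without imposing any others on the unknowns.

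\bigskip

We close the Introduction with some background. The notion of computability is that of \citet{mihara04}. \citet{km08a} characterize it and construct an infinite computable game; \citet{km08b} study the Nakamura numbers of computable games. We know of no earlier study of the weights of such games.

A finite monotonic game is weighted if and only if it is trade robust \citep{elgot60,tz92}, and then it has rational weights. Weaker forms of weightedness for finite games are studied by \citet{gs11} and \citet{eh26}. For infinitely many players, \citet{artstein71} studies values of weighted majority games, \citet{el89} characterize strict separation of winning from losing coalitions by a finitely additive measure, and \citet{en90} treat the nonatomic case. A computable game settles each coalition by consulting finitely many players, so one might expect the finite characterization to extend to it. Theorem~\ref{trade} shows that it does not.

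It is known that separating functionals in infinite dimensions can fail to be computable \citep{mns85}, and noncomputable solutions are easy to force in infinite linear systems. Our contribution is to realize such systems by computable games. The construction borrows three ideas: the rows and columns of the magic square games of \citet{tz95}, the constant-sum extension \citep[see][]{tz99}, and the use of a recursive tree without recursive paths, which underlies the examples of Kumabe and Mihara.

\section{Framework}

\subsection{Simple games}

We follow \citet{km11}; for recursion theory, see \citet{soare87}. The set of players is $N=\N$. A \textbf{coalition} is a recursive subset of $N$. A \textbf{game} $\omega$ is a set of coalitions, called \textbf{winning}; the others are \textbf{losing}. It is \textbf{computable} if some algorithm, given any program for the characteristic function of a coalition, decides whether that coalition wins. It is \textbf{finite} if there is a finite set $F$ such that the status of each coalition $S$ depends only on $S\cap F$, and \textbf{infinite} otherwise. Finite games are computable. A \textbf{dummy} is a player whose membership never affects the status of a coalition.

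A game is \textbf{monotonic} if coalitions that include a winning coalition win. It is \textbf{proper} if $S$ and $S^c$ never both win, and \textbf{strong} if they never both lose. It is \textbf{weak} if some player belongs to every winning coalition. Weak games are proper, and strong weak games are dictatorial, hence finite \citep[Lemmas~1 and~2]{km11}. We need four of the sixteen types, all monotonic: \textbf{type~1} (proper, strong, nonweak), \textbf{type~3} (proper, nonstrong, nonweak), \textbf{type~4} (proper, nonstrong, weak), and \textbf{type~5} (nonproper, strong, nonweak).

A game is \textbf{trade robust} if there are no winning $S_1,\dots,S_m$ and losing $S'_1,\dots,S'_m$, with $m\ge1$, such that each player occurs equally often in the two lists.

\subsection{Weights}

A \textbf{weight system} $(v,p)$ consists of weights $v_i\ge0$ with finite sum and a real quota $p$. Write $v(X)=\sum_{i\in X}v_i$ for any $X\subseteq N$. The system is a \textbf{representation} of $\omega$ if, for all coalitions $S$,
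\[ S\in\omega\iff v(S)\ge p. \]
A game with a representation is \textbf{weighted}. The system is a \textbf{rough representation} if $v(N)>0$, winning coalitions weigh at least $p$, and losing coalitions weigh at most $p$.

A finite list of weight systems $(v^k,p^k)$ \textbf{determines} $\omega$ if the status of $S$ depends only on the signs ($-$, $0$, or $+$) of the numbers $v^k(S)-p^k$. Every Boolean combination of finitely many weighted games is determined by a list of their representations.

An oracle \textbf{computes} a sequence of reals if it computes rational approximations to any given term with any given precision. It computes $(v,p)$ if it computes the sequence $p,v(N),v_0,v_1,\dots$.\footnote{Including $v(N)$ ensures that $v(S)$ can be computed from a program for $S$. Our lower bounds on the complexity of weights use only the individual weights $v_i$.} Two sets of real sequences are \textbf{equivalent} if there is an algorithm that computes a member of the second from approximations to any member of the first, and vice versa. The halting problem is denoted by $\emptyset'$.

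\subsection{Linear systems}

A \textbf{form} is a finite rational linear combination of variables $x_0,x_1,\dots$. The variable $x_0$ carries the constant term: we let
\[ C=\{x: x_0=1\text{ and }0\le x_i\le1\text{ for all }i\}. \]
A \textbf{linear system} is a recursive sequence $\cL=(\ell_n)$ of forms with integer coefficients. A point $x\in C$ is a \textbf{solution} if $\ell_n(x)>0$ for all $n$, and a \textbf{weak solution} if $\ell_n(x)\ge0$ for all $n$. The system is \textbf{finitely solvable} if any finitely many of its forms are simultaneously positive at some point of $C$.

The forms $2^m\ell+x_0$, for $m\in\N$, impose the condition $\ell\ge0$ on solutions and on weak solutions alike. We may therefore include weak inequalities and equations in a system.

\section{Overview of the Results}

The first two results identify the problem of finding weights with that of solving a linear system.

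\begin{prop}\label{tosystem}
From an algorithm for an infinite computable game, one can effectively find a linear system whose solutions are equivalent to the representations of the game, and whose weak solutions are equivalent to its rough representations.
\end{prop}

\begin{theorem}\label{main}
From a finitely solvable linear system $\cL$, one can effectively find an infinite, computable, trade robust, type~1 game $\omega[\cL]$ without dummies such that:
\begin{enumerate}
\item[\textup{(i)}] its representations are equivalent to the solutions of $\cL$;
\item[\textup{(ii)}] its rough representations are equivalent to the weak solutions of $\cL$;
\item[\textup{(iii)}] an oracle computes a finite list of weight systems determining it if and only if the oracle computes a weak solution of $\cL$.
\end{enumerate}
\end{theorem}

The next theorem answers our question.

\begin{theorem}\label{degrees}
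\textup{(i)} Every computable weighted game has a representation computable from $\emptyset'$.

\textup{(ii)} Let $B$ be a recursively enumerable set and $U$ an infinite recursive binary tree. There is an infinite, computable, weighted, type~1 game without dummies with the following properties. An oracle computes a representation if and only if it computes both $B$ and a path through $U$. It computes a rough representation, or a finite list determining the game, if and only if it computes a path through $U$.
\end{theorem}

The game announced in the Introduction is obtained by taking $B=\emptyset'$ and a tree $U$ with no recursive path.

\begin{theorem}\label{trade}
There is a uniformly computable sequence $(\omega_e)$ of infinite, trade robust, type~1 games without dummies for which $\{e:\omega_e\text{ is weighted}\}$ is $\Pi^0_3$-complete. In particular, some of these games are not weighted. For every uniformly computable sequence of infinite games, the corresponding set is $\Pi^0_3$.
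\end{theorem}

Finally, Table~\ref{table} gives a complete investigation, in the sense of Kumabe and Mihara, of the infinite weighted games. With one exception, computability of the game and computability of the weights occur in every combination within each type.

\begin{table}[ht]
\caption{Existence of Infinite Weighted Games}\label{table}
\begin{center}
\begin{tabular}{lccccc}\hline\hline
 & \multicolumn{2}{c}{Computable game} & & \multicolumn{2}{c}{Noncomputable game}\\
\cline{2-3}\cline{5-6}
Types & With & Without & & With & Without\\ \hline
1 $(++++)$ & yes & yes & & \emph{no} & yes\\
3 $(++-+)$ & yes & yes & & yes & yes\\
4 $(++--)$ & yes & yes & & yes & yes\\
5 $(+-++)$ & yes & yes & & yes & yes\\ \hline
\end{tabular}

\smallskip
\parbox{110mm}{\footnotesize ``With'' and ``Without'' indicate whether the game has a computable representation. The other twelve types contain no infinite weighted game.}
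\end{center}
\end{table}

\section{Preliminary Results}

A string of 0's and 1's is \textbf{determining} if all coalitions whose characteristic functions extend it have the same status. We use the following result of \citet[Proposition~3]{km08a}.

\begin{prop}\label{km}
In a computable game, every coalition has a determining initial segment.
\end{prop}

A \textbf{tie} is a set $X\subseteq N$, not necessarily recursive, with no determining initial segment.

\begin{lemma}\label{ties}
A computable game is infinite if and only if it has a tie. Each initial segment of a tie extends to a finite winning coalition and to a cofinite losing coalition. Under a rough representation $(v,p)$, every tie has weight~$p$.
\end{lemma}

\begin{proof}
A game is finite exactly when all strings of some length are determining, so the first assertion follows from K\"onig's lemma. A nondetermining string extends to a winning and to a losing coalition. By Proposition~\ref{km}, we can make the former finite and the latter cofinite by changing only sufficiently late players. As the initial segment of the tie $X$ grows, the weights of both coalitions tend to $v(X)$. Hence $p\le v(X)\le p$.
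\end{proof}

\begin{proof}[Proof of Proposition~\ref{tosystem}]
Take unknowns $p,v_0,v_1,\dots$ in $[0,1]$. For each finite set $F$, require
\[ v(F)\le1;\qquad v(F)\ge p\ \text{ if $F$ wins};\qquad 1-v(F)<p\ \text{ if $F^c$ loses}. \]
A representation divided by its total weight is a solution. Likewise, a rough representation gives a weak solution.

Conversely, let $(v,p)$ be a weak solution, so that $v(N)\le1$. Choose a finite winning $F$ and a cofinite losing $G$ that agree with a tie on the first $n$ players. Then
\[ v(F)\ge p\ge1-v(G^c)=1-v(N)+v(G). \]
Since $v(F)-v(G)\to0$ as $n\to\infty$, we obtain $v(N)=1$. By Proposition~\ref{km}, every winning coalition includes a finite winning coalition, and every losing coalition is included in a cofinite losing one. Thus $(v,p)$ is a rough representation, and it is a representation if it is a solution.
\end{proof}

The proof also shows that finitely additive weights would give no further infinite computable games. If a finitely additive probability measure and a quota represent such a game, then the quota and the masses of the singletons solve the system above. So those masses sum to~1.

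\begin{lemma}\label{upper}
Solvability of a linear system is a $\Pi^0_3$ condition, uniformly in the system. A solvable system has a solution computable from $\emptyset'$.
\end{lemma}

\begin{proof}
Let $K$ be the compact convex set of weak solutions, and let $K_{n,m}=\{x\in K:\ell_n(x)\ge2^{-m}\}$. If the system is solvable, then for every $n$ some $K_{n,m}$ is nonempty. Conversely, if $x^n\in\bigcup_mK_{n,m}$ for each $n$, then $\sum_n2^{-n-1}x^n$ is a solution.

Consider a subset of $K$ cut out by finitely many rational weak inequalities. By compactness, it is empty exactly when finitely many of its defining inequalities are inconsistent on $C$. This is a $\Sigma^0_1$ condition, which proves the first assertion. It also shows that, for a solvable system, $\emptyset'$ can find a nonempty $K_{n,m}$ for each $n$ and compute a point $x^n$ in it by repeatedly bisecting the coordinates.
\end{proof}

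\section{A Class of Infinite, Computable, Type~1 Games}

In this section, we construct $\omega[\cL]$ and prove Theorem~\ref{main}.

The players are divided into finite levels, and their weights are forms in the unknown $x$. Most ways of voting at a level settle the outcome whatever $x$ is. One kind of vote at level $s$ tests the inequality $\ell_s>0$. The remaining ways leave the outcome open, and so yield equations that every representation must satisfy. These equations hand the unknowns from each level to the next, in a smaller unit. There is room for this because a level of polynomial size can change the unit by an exponential factor, while only polynomially many of its subsets need to be kept apart.

\medskip
\noindent\textbf{Notation}. For a form $a$, let $\|a\|$ be the sum of the absolute values of its coefficients; thus $|a|\le\|a\|$ on $C$. A number $c$ added to a form stands for $cx_0$. Put
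\[ h_s=2^{-s^2},\qquad \delta_s=2^{-s}h_s,\qquad H_s=h_s-h_{s+1}. \]
Note that $h_{s+1}=2^{-s-1}\delta_s$.
\medskip

We first normalize $\cL$. Add the forms $x_0$, $2^mx_i+x_0$, and $2^m(x_0-x_i)+x_0$, for all $m$ and $i$, and close the collection under addition. List the resulting forms as $\ell_0,\ell_1,\dots$, each infinitely often. By inserting copies of $x_0$, arrange that $\ell_s$ involves only $x_0,\dots,x_s$ and that $\|\ell_s\|\le s+1$. These changes preserve solutions, weak solutions, and finite solvability. In addition, any real sequence $x$ with $x_0=1$ and $\ell_s(x)\ge0$ for all $s$ now belongs to $C$.

\subsection{The levels}

Define the set $O_s$ of \textbf{states}, the \textbf{test} $\tau_s$, and two finite sets of forms by
\begin{align*}
O_s&=\{0\}\cup\{(i+1)\delta_sx_0+h_{s+1}x_i:0\le i\le s\},\\
\tau_s&=5h_{s+1}x_0+h_{s+2}\ell_s,\\
D_s&=O_s\cup(-O_{s+1})\cup\{\tau_s\},\qquad D_s^+=D_s\cup\{-H_sx_0\}.
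\end{align*}
Every coefficient of a form in $D_s^+$ is $h_{s+2}$ times an integer with $O(s)$ binary digits. Using these digits, write each such form as a sum of terms $\pm2^jh_{s+2}x_i$, in some fixed order. Let $G_s$ consist of
\begin{itemize}
\item the forms $0$ and $h_{s+2}x_i$, for $0\le i\le s+1$;
\item both forms $\pm2^{j'}h_{s+2}x_i$, for each of the terms above and $0\le j'\le j$;
\item all the partial sums, including the members of $D_s^+$ themselves.
\end{itemize}
Each member of $G_s$ varies by at most $h_{s+1}$ on $C$, and for large $s$ it has norm at most $H_s$. Each is obtained within $G_s$ from the forms $h_{s+2}x_i$ by addition and negation. Consequently:
\begin{quote}
(A) If $\psi:G_s\to\mathbb R$ satisfies $\psi(a)+\psi(b)=\psi(c)$ whenever $a+b=c$, then there is a unique $y=(y_0,\dots,y_{s+1})$ such that $\psi(a)=a(y)$ for all $a\in G_s$.
\end{quote}

Consider the free abelian group with a basis vector $[a]$ for each $a\in G_s$. The following vectors are the \textbf{labels}:
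\[ \pm[a];\qquad [a]+[b]-[c]-[0]\quad(a+b=c);\qquad [\tau]-[0]\quad(\tau\in D_s^+). \]
The zero vector $\mathbf0$ is among them. Let $\lambda$ be the homomorphism that sends $[a]$ to the form $a$. If the coordinates of a label $g$ sum to zero, then $\lambda(g)\in D_s^+$.

The \textbf{level} $L_s$ has five \textbf{columns}, indexed by $j\in\mathbb Z/5\mathbb Z$. For each label, each column contains ten players bearing that label, five called \textbf{left} and five called \textbf{right}. The size of $L_s$ is bounded by a polynomial in $s$ that does not depend on $\cL$.

Given parameters $\mu$ and $\xi_{a,j}$ in $[0,H_s/100]$, define homomorphisms $t_j$ by $t_j([a])=\xi_{a,j}-\xi_{a,j+1}+\mu$. The \textbf{basic weight} of a player with label $g$ in column $j$ is the form
\[ H_s+t_j(g)+\tfrac15\lambda(g). \]
Write $w(A)$ for the total basic weight of a finite set $A$. For $A\subseteq L_s$, put $d(A)=w(A)-5H_s$.

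Let $\sigma_j$ be the sum of the labels of the members of $A$ in column $j$. Call $A$ \textbf{balanced} if the five vectors $\sigma_j$ equal one vector $\sigma$ whose coordinates sum to zero. The parameters contribute to $w(A)$ the amount
\begin{equation}\label{tags}
\sum_{a,j}\xi_{a,j}\bigl(\sigma_j(a)-\sigma_{j-1}(a)\bigr)+\mu\sum_{a,j}\sigma_j(a),
\end{equation}
which vanishes identically if and only if $A$ is balanced. In that case,
\begin{equation}\label{balanced}
d(A)=(|A|-5)H_s+\lambda(\sigma).
\end{equation}

Let $n_s$ be a polynomial, independent of $\cL$, that bounds $|L_0|+\dots+|L_s|$. For all large $s$, we have
\begin{equation}\label{small}
\begin{gathered}
(s+2)\delta_s<H_s/2,\qquad \sum_{t>s}12n_th_t<\delta_s/4,\\
\|\tau\|<\delta_s/4\quad\text{for all }\tau\in(-O_{s+1})\cup\{\tau_s\}.
\end{gathered}
\end{equation}
In particular, $5h_{s+1}<\delta_s/4$, and every member of $D_s$ has norm at most $(s+2)\delta_s$.

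\begin{lemma}\label{level}
There is an $s_0$, independent of $\cL$, such that for each $s\ge s_0$, \eqref{small} holds and one can effectively choose rational parameters with these properties:
\begin{enumerate}
\item[\textup{(i)}] every basic weight in $L_s$ lies between $0.7H_s$ and $1.3H_s$ on $C$;
\item[\textup{(ii)}] for each $A\subseteq L_s$, either $d(A)\in D_s$ or $|d(A)|>(s+2)\delta_s$ throughout~$C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $s$, every label $g$ satisfies $|t_j(g)|\le0.08H_s$ and $\|\lambda(g)\|\le H_s$. This gives (i) for any choice of parameters. It also gives (ii) when $|A|\ge10$, since then $d(A)\ge2H_s$.

Suppose that $|A|\le9$ and $A$ is balanced. Some column contains at most one member of $A$, so $\sigma$ is a label and $\lambda(\sigma)\in D_s^+$. By \eqref{balanced}, $d(A)=mH_s+\tau$ for some integer $m$ and some $\tau\in D_s$. If $m=0$, the first alternative in (ii) holds. Otherwise, the second holds by \eqref{small}.

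There remain the unbalanced sets with at most nine members. Choose the parameters independently and uniformly from $[0,H_s/100]$. For each such set $A$, some parameter has a nonzero integer coefficient in \eqref{tags}. Hence the probability that $|d(A)|\le(s+3)\delta_s$ at the point $(1,0,0,\dots)$ is at most $200(s+3)\delta_s/H_s=O(s2^{-s})$. There are only polynomially many such sets. So for large $s$, some choice gives $|d(A)|>(s+3)\delta_s$ at that point for all of them. These inequalities are strict, so a rational choice exists and can be found by search. Since $d(A)$ varies by at most $9h_{s+1}/5<\delta_s$ on $C$, (ii) follows.
\end{proof}

Fix these parameters and discard the levels below $s_0$. Let $L=\bigcup_{s\ge s_0}L_s$, let $L_{<s}=\bigcup_{s_0\le t<s}L_t$, and let $q=5h_{s_0}$.

\subsection{The game}

Fix disjoint, recursively enumerable, recursively inseparable sets $I_0,I_1$ of \emph{even} numbers $k\ge s_0$. Enumerate them in stages, without repetition, so that $k$ can appear only at a stage $s>k$. If $k$ enters $I_0$ at stage $s$, the left players of $L_k$ are \textbf{promoted at stage $s$}. If $k$ enters $I_1$ at stage $s$, the right players are. A player who is never promoted is \textbf{ordinary}. Every column has at least five ordinary players with each label, and all players in odd levels are ordinary.

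The \textbf{final weight} $W(i)$ of a player is her basic weight, increased by $10h_s$ if she is promoted at stage $s$. We write $W^x$ for the final weights evaluated at $x\in C$. By \eqref{small}, the basic weights of the levels after $s$ and the increases made after stage $s$ total less than $\delta_s/4$. So the weights $W^x(i)$ and their sum can be computed from $x$, and the sum converges uniformly on $C$.

\medskip
\noindent\textbf{The procedure}. On input $S\subseteq L$, start at stage $s_0$ in state $0$. At stage $s$ in state $o\in O_s$, compute the form $d=d(S\cap L_s)$ and follow the first rule that applies.
\begin{enumerate}
\item[(R1)] If $S$ contains a player promoted at stage $s$, accept.
\item[(R2)] If $d=o$, go to stage $s+1$ in state $0$.
\item[(R3)] If $o=0$ and $-d\in O_{s+1}$, go to stage $s+1$ in state $-d$.
\item[(R4)] If $o=0$ and $d=\tau_s$, accept.
\item[(R5)] Otherwise, accept if $d-o$ is positive on $C$, and reject if it is negative on $C$.
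\end{enumerate}

Rule (R5) is well defined, because whenever it is reached,
\begin{equation}\label{gap}
|d-o|>\delta_s/2\quad\text{throughout the convex set }C.
\end{equation}
Indeed, if $d\notin D_s$, this follows from Lemma~\ref{level} and $0\le o\le(s+1)\delta_s+h_{s+1}$. If $d\in O_s$, then $d$ and $o$ are distinct states and differ by at least $\delta_s-h_{s+1}$. In the remaining case, $o\ne0$, so $o\ge\delta_s$, while $|d|<\delta_s/4$.

Call $X\subseteq L$ \textbf{live} if the procedure never stops on $X$.

\begin{lemma}\label{halts}
No recursive set is live.
\end{lemma}

\begin{proof}
A live set $X$ contains only ordinary players. It meets every level, since $d(\emptyset)=-5H_s$ stops the procedure. Hence $\{k:X\cap L_k\text{ contains a right player}\}$ includes $I_0$ and is disjoint from $I_1$. This set is not recursive, so neither is $X$.
\end{proof}

\begin{lemma}\label{sound}
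Let $x\in C$. If the procedure rejects $S$, then $W^x(S)<q$. If it accepts $S$ by \textup{(R1)} or \textup{(R5)}, then $W^x(S)>q$. If it accepts $S$ by \textup{(R4)} at stage $s$, then $W^x(S)\ge q+h_{s+2}\ell_s(x)$.
\end{lemma}

\begin{proof}
By induction, if the procedure reaches stage $s$ in state $o$, then $S$ contains no player promoted earlier, and
\[ w(S\cap L_{<s})=q-5h_s-o. \]
If (R1) applies, then $W^x(S)\ge q+5h_s-o(x)>q$. Otherwise,
\[ W^x(S)=q-5h_{s+1}+(d-o)(x)+\rho,\qquad\text{where }0\le\rho<\delta_s/4. \]
For (R4), substitute $d-o=\tau_s$. For (R5), use \eqref{gap} and $5h_{s+1}<\delta_s/4$.
\end{proof}

Add one more player $\star$, and identify $\{\star\}\cup L$ with $N$ by listing $\star$ and then the levels in order. \emph{Define $\omega[\cL]$ as follows. A coalition $S$ containing $\star$ wins if and only if the procedure accepts $S\cap L$. A coalition not containing $\star$ wins if and only if its complement loses.}

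Put $W(\star)=W(L)-2q$. This is at least $15H_{s_0}$ on $C$, since $L_{s_0}$ has at least fifty players and $2q\le20H_{s_0}$. For $S$ containing $\star$, we have
\begin{equation}\label{half}
W(S)-W(N)/2=W(S\cap L)-q.
\end{equation}

We also name some subsets of $L_s$. A \textbf{row} of a label $g$ consists of five ordinary players with label $g$, one from each column. For $\tau\in D_s^+$, let $R_s(\tau)$ be a row of $[\tau]-[0]$. By \eqref{balanced}, $d(R_s(\tau))=\tau$. Put $Z_s=R_s(0)$.

\begin{lemma}\label{properties}
The game $\omega[\cL]$ is computable (uniformly in $\cL$), infinite, trade robust, and of type~1, and it has no dummies. If $X$ is live, then $X\cup\{\star\}$ and its complement are ties.
\end{lemma}

\begin{proof}
The procedure is effective, so the game is computable by Lemma~\ref{halts}. It is proper and strong by definition.

Consider finitely many coalitions. Only finitely many tests are used in deciding them. By finite solvability, Lemma~\ref{sound}, and \eqref{half}, there is an $x\in C$ under which the winning ones weigh more than $W^x(N)/2$ and the losing ones weigh less. This proves monotonicity and trade robustness.

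Let $X$ be live. For each $s$, the procedure rejects $X\cap L_{<s}$ and accepts $(X\cap L_{<s})\cup L_s$, in both cases at stage $s$. So $X\cup\{\star\}$ is a tie. Its complement is a tie because the game is proper and strong. Since $\bigcup_sZ_s$ is live, the game is infinite. Being strong and infinite, it is nonweak.

Finally, suppose that $i$ is a dummy, and take a tie not containing $i$. Choose $n>i$ so large that the players from $n$ on together weigh less than $i$ throughout $C$. Take a winning $S$ and a losing $S'$ that agree with the tie below $n$. Then $S'\cup\{i\}$ loses, but it outweighs $S$ for every $x\in C$. This contradicts the second paragraph.
\end{proof}

\subsection{Recovering a solution from the weights}

The next lemma shows that any weights that are constant on the live sets carry values for the unknowns. We state it for the live sets with a given beginning, as required for Theorem~\ref{main}(iii).

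Let $X$ be live, and let $r$ be a stage at which the procedure on $X$ is in state~$0$. For $s\ge r$, put
\[ F_s=(X\cap L_{<r})\cup Z_r\cup\dots\cup Z_{s-1},\qquad F'_s=F_s\cup R_s(\tau_s). \]
The procedure rejects $F_s$ and accepts $F'_s$.

\begin{lemma}\label{rigid}
Let $v$ be nonnegative summable weights on $L$. Suppose that all live sets agreeing with $X$ on $L_{<r}$ have the same weight $\pi$. Then there is a real sequence $y$, uniformly computable from $r$ and the individual weights, such that
\[ v(F_s)=\pi-5h_sy_0,\qquad v(F'_s)=\pi+h_{s+2}\ell_s(y)\qquad(s\ge r). \]
Moreover, either $y_0>0$ or $y=0$.
\end{lemma}

\begin{proof}
The set $X^*=(X\cap L_{<r})\cup\bigcup_{s\ge r}Z_s$ is live. Fix $s\ge r$, and call $A\subseteq L_s$ \emph{neutral} if its members are ordinary and $d(A)=0$. Replacing $Z_s$ by a neutral set leaves $X^*$ live. Hence all neutral sets have the same weight under $v$, say $5m_s$.

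\emph{Step 1: the columns.} By \eqref{balanced}, five ordinary players in one column form a neutral set if their labels sum to $\mathbf0$. Every row of $\mathbf0$ is neutral as well. Exchanging one member of such a row shows that the ordinary players with label $\mathbf0$ in a given column have equal weights. Five of them form a neutral set, so each weighs $m_s$.

Now use the labels $[a],-[a],\mathbf0,\mathbf0,\mathbf0$ in column $j$. It follows that there is a number $u_j(a)$ such that every ordinary player there with label $\pm[a]$ weighs $m_s\pm u_j(a)$. Any label $g$ is a sum of at most four vectors $\pm[a]$. So an ordinary player with label $g$ in column $j$ can be completed to a neutral set by players bearing the opposite vectors and players with label $\mathbf0$. Her weight is therefore
\[ m_s+\sum_ag(a)u_j(a). \]

\emph{Step 2: the rows.} Put $\psi(a)=\sum_j(u_j(a)-u_j(0))$. If $a+b=c$, a row of $[a]+[b]-[c]-[0]$ is neutral, and by Step~1 it weighs $5m_s+\psi(a)+\psi(b)-\psi(c)$. Thus (A) applies, and $\psi(a)=a(y^s)$ for a unique $y^s=(y^s_0,\dots,y^s_{s+1})$. Consequently,
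\begin{equation}\label{rows}
v(R_s(\tau))=5m_s+\tau(y^s)\qquad(\tau\in D_s^+).
\end{equation}
The row $R_s(-H_sx_0)$ together with one ordinary player with label $\mathbf0$ is neutral. Hence $6m_s-H_sy_0^s=5m_s$, that is, $m_s=H_sy_0^s$.

\emph{Step 3: consecutive levels.} Let $o\in O_{s+1}$. Replacing $Z_s\cup Z_{s+1}$ by $R_s(-o)\cup R_{s+1}(o)$ leaves $X^*$ live. By \eqref{rows}, $o(y^s)=o(y^{s+1})$. The forms in $O_{s+1}$ span $x_0,\dots,x_{s+1}$, so $y^{s+1}$ extends $y^s$. Let $y$ be the common extension of all the $y^s$. Then
\[ \pi=v(X^*)=v(F_s)+\sum_{t\ge s}5H_ty_0=v(F_s)+5h_sy_0. \]
Adding $v(R_s(\tau_s))=5H_sy_0+\tau_s(y)$ to $v(F_s)$ gives the formula for $v(F'_s)$.

We have $y_0\ge0$ because $m_s\ge0$. If $y_0=0$, then $m_s=0$, so $u_j(a)$ and $-u_j(a)$ are both weights. Thus all $u_j(a)$ vanish and $y=0$. Finally, for odd $s\ge r$ all players in $L_s$ are ordinary, so Steps 1 and~2 express $y^s$ as known linear combinations of their weights. This computes $y$.
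\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In view of Lemma~\ref{properties}, only (i)--(iii) remain.

(i) and (ii). By Lemma~\ref{sound} and \eqref{half}, $(W^x,W^x(N)/2)$ is a representation if $x$ is a solution, and a rough representation if $x$ is a weak solution.

Conversely, let $(v,p)$ be a rough representation. By Lemmas \ref{ties} and~\ref{properties}, $p=v(N)/2$ and every live set weighs $p-v_\star$. Apply Lemma~\ref{rigid} with $r=s_0$. Since $F_{s_0}=\emptyset$, we have $p-v_\star=5h_{s_0}y_0$.

Suppose that $y_0=0$, so that $v_\star=p$. Each coalition $\{\star,i\}$ with $i\in L$ loses, since $\{i\}$ is rejected at stage $s_0$. Hence $v(L)=0$ and $v(N)=p=v(N)/2$, contrary to $v(N)>0$.

Thus $y_0>0$, and we can compute $x=y/y_0$. The winning coalition $F'_s\cup\{\star\}$ weighs $v(N)/2+h_{s+2}\ell_s(y)$, so $\ell_s(x)\ge0$ for $s\ge s_0$. If $(v,p)$ is a representation, the complementary coalition weighs strictly less than $v(N)/2$, so $\ell_s(x)>0$. By the normalization of $\cL$, $x$ is a weak solution in the first case and a solution in the second.

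(iii) Let $x$ be a weak solution. By Lemma~\ref{sound}, a coalition $S$ wins if and only if either $W^x(S)>W^x(N)/2$, or equality holds and $\star\in S$. So two weight systems computable from $x$ determine the game.

Conversely, let an oracle $Y$ compute a list $(v^k,p^k)$ that determines the game. For $X\subseteq L$, put $f_k(X)=v^k(X\cup\{\star\})-p^k$. Choose a live $X$ for which $J=\{k:f_k(X)=0\}$ is minimal under inclusion. By summability, for all large $r$, each $f_k$ with $k\notin J$ has a constant nonzero sign on the sets agreeing with $X$ on $L_{<r}$. Choose such an $r$ at which the state is $0$; this is possible because a nonzero state is followed by state $0$.

By minimality, each $f_k$ with $k\in J$ vanishes on all live sets agreeing with $X$ on $L_{<r}$. Lemma~\ref{rigid} therefore gives a $Y$-computable sequence $y^k$ for each $k\in J$. Let $J'=\{k\in J:y_0^k>0\}$, and put $x^k=y^k/y_0^k$ for $k\in J'$.

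For each $s\ge r$, some $f_k$ must have different signs at $F_s$ and $F'_s$. This is impossible for $k\notin J$, and for $k\in J\setminus J'$ both values are zero. So $k\in J'$. Then $f_k(F_s)<0$, whence $f_k(F'_s)\ge0$. It follows that $J'$ is nonempty and that every form $\ell$ of the system satisfies
\[ \max_{k\in J'}\ell(x^k)\ge0. \]
The system is closed under addition, so the same inequality holds for all rational convex combinations of its forms, and by continuity for all convex combinations. By the minimax theorem, any finitely many of its forms are simultaneously nonnegative at some convex combination of the $x^k$. By compactness, the set $P$ of probability vectors $\alpha$ on $J'$ for which $\sum_k\alpha_kx^k$ is a weak solution is nonempty.

The set $P$ is convex, bounded, and effectively closed relative to $Y$, in a space of finite dimension. Such a set has a $Y$-computable point \citep[cf.][]{lz08}. Indeed, its projection on the first coordinate is an interval. Either the interval contains a rational, or it is a single point, which is $Y$-computable by effective compactness. Fix the first coordinate at this value and repeat with the others. The resulting $\alpha$ gives a $Y$-computable weak solution.
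\end{proof}

\section{Infinite Weighted Games}

\subsection{The complexity of weights}

\begin{proof}[Proof of Theorem~\ref{degrees}]
(i) A finite weighted game has a representation with finitely many nonzero weights, all rational. For an infinite game, apply Proposition~\ref{tosystem} and Lemma~\ref{upper}.

(ii) Take an unknown $b_k$ for each $k\in\N$ and an unknown $z_\beta$ for each binary string $\beta$. Fix an enumeration of $B$ without repetition, and impose
\begin{gather*}
b_k>0;\qquad b_k<2^{-t}\ \text{ if $k$ enters $B$ at step $t$};\\
z_\emptyset=1;\qquad z_\beta=z_{\beta0}+z_{\beta1};\qquad z_\beta=0\ \text{ if }\beta\notin U.
\end{gather*}
A path through $U$ gives a weak solution: let $z_\beta$ be $1$ on the path and $0$ elsewhere, and let $b_k=0$. With $B$ as well, we obtain a solution by letting $b_k=2^{-t-1}$ if $k$ enters $B$ at step $t$, and $b_k=1$ if $k\notin B$.

Conversely, a weak solution computes a path: from a string $\beta$ with $z_\beta>0$, search for an immediate extension with a positive value. A solution also computes $B$: find $n$ with $b_k>2^{-n}$, and check whether $k$ enters $B$ before step~$n$. Now apply Theorem~\ref{main}.
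\end{proof}

\begin{proof}[Proof of Theorem~\ref{trade}]
Let $E$ be a $\Pi^0_3$-complete set. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete \citep{soare87}. So there are uniformly recursively enumerable sets $V_{e,k}$, for $k\ge1$, such that $e\in E$ if and only if $V_{e,k}$ is finite for every $k$. Let $\cL_e$ require
\[ x_k>0;\qquad x_k<2^{-n}\ \text{ for each }n\in V_{e,k}. \]
This system is always finitely solvable, and it is solvable exactly when $e\in E$. Put $\omega_e=\omega[\cL_e]$. The upper bound follows from Proposition~\ref{tosystem} and Lemma~\ref{upper}.
\end{proof}

\subsection{The entries of the table}

A game represented by $(v,p)$ is monotonic. It is proper if $p>v(N)/2$ and strong otherwise. Since weak games are proper and strong weak games are finite, an infinite weighted game has type 1, 3, 4, or~5.

\medskip
\noindent\emph{Type 1.} Theorem~\ref{degrees}(ii), with the full binary tree and $B=\emptyset$ or $B=\emptyset'$, gives the first two entries.

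For the third, let a computable $(v,p)$ represent a proper, strong game. For every coalition $S$, the numbers $v(S)$ and $v(S^c)$ differ, and $S$ wins exactly when $v(S)$ is the larger. Both can be computed from a program for $S$, so the game is computable.

For the fourth, let $v_i=3^{-i}$, so that weight orders the subsets of $\N$ lexicographically. Take a nonrecursive $X$ with $0\notin X$. Add a player of weight $v(\N)-2v(X)$, and let the quota be half the total. The new player wins together with $S\subseteq\N$ exactly when $v(S)>v(X)$. No coalition has exactly half the total weight, so the game is proper and strong. Different sets $X$ give different games, since a finite set lies lexicographically between any two of them. All but countably many of these games are therefore noncomputable and have no computable representation. They are infinite, hence of type~1.

\medskip
\noindent\emph{Types 3, 4, and 5.} Each column of the table contains some infinite weighted game. For three columns, we have just given one. For the third column, take $v_i=2^{-i-1}$ and $p=1/3$. The set of odd numbers wins but none of its finite subsets does, so this game is noncomputable by Proposition~\ref{km}.

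Given any infinite weighted game, take a representation with $v(N)=1$; then $0<p\le1$. Add new players, each of weight~2, as follows.
\begin{enumerate}
\item[3] $(++-+)$ Add three players and use the quota $4+p$. A winning coalition needs two new players, so the game is proper. Two new players alone lose, as does their complement. The three new players win, and so do any two of them with all the old players; hence the game is nonweak.
\item[4] $(++--)$ Add one player and use the quota $2+p$. She belongs to every winning coalition. She loses alone, as does her complement.
\item[5] $(+-++)$ Add one player and keep the quota $p$. Every coalition containing her wins, and so does her complement.
\end{enumerate}
In each case, the new game depends only on the old game, and the old game is recovered by fixing the votes of the new players. So the new game is infinite, it is computable if and only if the old one is, and it has a computable representation if and only if the old one does. This completes Table~\ref{table}.

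\end{document}
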